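# A Short Proof of Exact Penalization for a Class of Nonconvex Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a concave function $f(x)$ over a polytope under a consistent constraint $h(\lambda,x)=0$, where $h$ is nonnegative, concave in $x$, and attains its minimum in $\lambda$ for each $x$. We give a short proof that the penalty function $f+th$ is exact for all large $t$. This contains the exact penalty theorem of Quy and Muu. The proof rests on one observation: if an increasing family of convex sets covers a polytope, then one of its members does. An application to bilevel programs with a linear follower problem is included.

## 1. Introduction

In bilevel programming and in optimization over an efficient set, a point is feasible when it solves another optimization problem. With the help of dual variables $\lambda$, this requirement can often be written as $h(\lambda,x)=0$, where $h$ is a nonnegative gap function. One then asks whether the constraint can be replaced by a penalty term $th(\lambda,x)$, with $t$ finite, without changing the optimal solutions.

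For concave data on a polytope, results of this kind go back to work on zero-one programming [10]. White and Anandalingam [11] penalized the duality gap in linear bilevel programs, and related classes were treated in [6, 7]. Le Thi, Pham Dinh and Muu [4] proved exactness for a concave objective and a nonnegative concave constraint function; see also [5]. The main theorem of Quy and Muu [9, Theorem 3.2] is the corresponding result with dual variables. The papers [4, 9] are the closest to this one.

The usual proof studies the minimizers of the penalized problem. It locates one at a vertex, and shows that this vertex is feasible once $t$ exceeds a bound on the variation of $f$ divided by the least positive constraint violation at a vertex (see [9], and [8, Theorem 2] for a recent statement of this threshold). A separate case or convention is needed when all vertices are feasible. A further step is needed for minimizers that are not vertices.

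In this paper we look instead at the set on which the penalty function is at least the constrained optimal value. This set is convex, grows with $t$, and eventually contains any given point, so it eventually contains the whole polytope. Concavity and the finiteness of the vertex set are the same ingredients as in [4, 9], and the passage from a global lower bound to exactness is standard (see, e.g., [2]). The simplification is that no minimizer has to be located, no threshold has to be estimated, and all infeasible points are excluded at once.

Section 2 states the problem. Section 3 proves both penalty theorems of [9], the main one being Theorem 3.2. Section 4 applies the argument to bilevel programs with possibly unbounded polyhedra, provided some penalized problem is bounded below. The branch-and-bound algorithms of [9] are not discussed.

## 2. The Problem and Two Examples

Let $\Lambda\subset R^p$, $X\subset R^n$, $f:X\to R$ and $h:\Lambda\times X\to R$. We study the problem
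$$\alpha_*:=\inf\{f(x)\mid h(\lambda,x)=0,\ \lambda\in\Lambda,\ x\in X\}.\tag{P}$$
Our standing assumptions are that $h\ge 0$ on $\Lambda\times X$ and that
$$D:=\{x\in X\mid h(\lambda,x)=0\text{ for some }\lambda\in\Lambda\}$$
is nonempty. Thus $\alpha_*<+\infty$, and $f\ge\alpha_*$ on $D$.

A *polytope* is a bounded polyhedral convex set. It is the convex hull of its finitely many vertices. We write $V(X)$ for the vertex set of a polyhedron $X$, and $ab$ for the inner product of vectors $a$ and $b$. In [9], both $\Lambda$ and $X$ are polytopes and both $f$ and $h$ are continuous.

### 2.1. The Weakly Efficient Set

Let $X$ be a polytope, $G$ a $(p\times n)$-matrix and $\Lambda$ the unit simplex of $R^p$. Put
$$h(\lambda,x):=\lambda Gx-\min_{y\in X}\lambda Gy .$$
This function is nonnegative, continuous, and affine in $x$. Here $D$ is the weakly efficient set for the vector minimization of $Gx$ over $X$.

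### 2.2. Bilevel Programs

Suppose that a leader chooses $u$, and a follower then minimizes $dv$ subject to $A_2u+B_2v\le p^2$, $v\ge0$. The leader has the objective $f(u,v)$ and the constraints $A_1u+B_1v\le p^1$, $u\ge 0$. Linear programming duality puts this problem in the form (P), with
$$
\begin{aligned}
X&:=\{x=(u,v)\ge0\mid A_iu+B_iv\le p^i,\ i=1,2\},\\
\Lambda&:=\{\lambda\ge0\mid B_2^T\lambda\ge-d\},\\
h(\lambda,x)&:=dv-\lambda(A_2u-p^2).
\end{aligned}\tag{1}
$$
The function $h$ is affine in each of $\lambda$ and $x$. It is nonnegative on $\Lambda\times X$ because
$$h(\lambda,x)=(d+B_2^T\lambda)v+\lambda(p^2-A_2u-B_2v).\tag{2}$$

## 3. Convergence and Exactness of the Penalty Function Method

For $t\ge0$ put $L_t(\lambda,x):=f(x)+th(\lambda,x)$, and let $S(t)$ be the set of optimal solutions of
$$\alpha(t):=\inf\{L_t(\lambda,x)\mid \lambda\in\Lambda,\ x\in X\}.\tag{P$_t$}$$
Since $L_t=f$ at the feasible points of (P),
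$$\alpha(t)\le\alpha_*\quad\text{for all }t\ge0.\tag{3}$$
As in [9], define
$$t^*:=\sup\{t\ge0\mid h(\lambda,x)>0\text{ for some }(\lambda,x)\in S(t)\},$$
with $t^*=0$ if there is no such $t$.

We begin with the classical convergence theorem (see [3] and [9, Theorem 3.1]). It is not used later, but its covering argument, familiar from Dini's theorem, is the model for the main proof.

**Theorem 3.1.** *Let $\Lambda$ and $X$ be compact, and let $f$ and $h$ be continuous. Then $S(t)\neq\emptyset$ for all $t\ge0$, and for any choice of $(\lambda^t,x^t)\in S(t)$:*

(i) *if $h(\lambda^t,x^t)=0$, then $(\lambda^t,x^t)$ solves* (P);

(ii) *every cluster point of $(\lambda^t,x^t)$ as $t\to+\infty$ solves* (P);

(iii) *$\alpha(t)\to\alpha_*$ as $t\to+\infty$.*

*Proof.* Minimizers exist by compactness. From (3) and $f\ge\alpha(0)$ we get
$$f(x^t)\le\alpha_*,\qquad 0\le th(\lambda^t,x^t)\le\alpha_*-\alpha(0).$$
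These inequalities give (i) and, by continuity, (ii). For $a<\alpha_*$, the relatively open sets $\{L_t>a\}$ increase with $t$ and cover the compact set $\Lambda\times X$. Hence one of them equals $\Lambda\times X$, and $a\le\alpha(t)\le\alpha_*$ for all large $t$. This gives (iii). ∎

With convex sets in place of open sets, the covering argument works at the level $\alpha_*$ itself.

**Theorem 3.2.** *Let $X$ be a polytope. Suppose that $f$ and all the functions $h(\lambda,\cdot)$, $\lambda\in\Lambda$, are concave on $X$, and that $h(\cdot,x)$ attains its minimum over $\Lambda$ for each $x\in X$. Then there is $T\ge0$ such that, for every $t>T$, Problems* (P) *and* (P$_t$) *have the same optimal value and the same optimal solutions. In particular, $t^*\le T<+\infty$.*

*Proof.* The sets
$$C_t:=\{x\in X\mid L_t(\lambda,x)\ge\alpha_*\text{ for all }\lambda\in\Lambda\},\qquad t\ge0,$$
are convex because each $L_t(\lambda,\cdot)$ is concave, and they increase with $t$ because $h\ge0$. They cover $X$: a point of $D$ lies in $C_0$, while any other point $x$ has $\min_\lambda h(\lambda,x)>0$ and so lies in $C_t$ for large $t$. Hence some $C_T$ contains the finitely many vertices of $X$, and $C_T=X$ by convexity. For $t>T$ this gives
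$$L_t(\lambda,x)\ge\alpha_*+(t-T)h(\lambda,x)\quad\text{on }\Lambda\times X.\tag{4}$$
By (3) and (4), $\alpha(t)=\alpha_*$, and $L_t(\lambda,x)$ takes this value exactly when $h(\lambda,x)=0$ and $f(x)=\alpha_*$. ∎

The attainment hypothesis holds whenever $\Lambda$ is compact and $h$ is continuous. So Theorem 3.2 contains [9, Theorem 3.2] in full.

*Remark 1.* The proof in [9] bounds $h$ from below, at an arbitrary infeasible point of $S(t)$, by the least value $M_0$ of $h$ on $\Lambda\times(V(X)\setminus D)$. This bound can fail away from the vertices. If $\Lambda$ is a point, $X=[0,1]$, $f(x)=-x$ and $h(\lambda,x)=x$, then $M_0=1$, whereas $S(1)=\Lambda\times X$ contains points with arbitrarily small $h>0$. That proof therefore needs an additional step for such minimizers. Inequality (4) covers them directly.

*Remark 2.* Under the hypotheses of both theorems, the best $T$ in the proof is $t^*$ itself. Put $m(x):=\min_{\lambda}h(\lambda,x)$. The least $t\ge 0$ with $V(X)\subset C_t$ is
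$$\tau:=\max\Big(\{0\}\cup\Big\{\frac{\alpha_*-f(w)}{m(w)}\ \Big|\ w\in V(X)\setminus D\Big\}\Big),$$
so $t^*\le\tau$. If $0\le t<\tau$, then $C_t\ne X$, so $\alpha(t)<\alpha_*$ and the nonempty set $S(t)$ consists of infeasible points. Hence $t^*=\tau$. This is the vertex form of the known expression for the least exact penalty parameter as a supremum of such ratios (cf. [2]).

*Remark 3.* The polytope cannot be replaced by an arbitrary compact convex set. Let $\Lambda$ be a point, $X$ the closed unit disc, $f(x)=x_2$ and $h(\lambda,x)=1-x_1$. Then $\alpha(t)=t-\sqrt{t^2+1}<0=\alpha_*$ for all $t$, so $t^*=+\infty$.

## 4. Application to Bilevel Programming

The polyhedra in (1) are often unbounded. For instance, $\Lambda$ is unbounded whenever $B_2$ has a nonnegative row. For linear $f$, Campêlo, Dantas and Scheimberg [1] studied the penalty of [11] without compactness assumptions. The covering argument handles this situation for concave $f$ as well.

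### 4.1. Exactness on Unbounded Polyhedra

We use two textbook facts. An affine function bounded below on a nonempty polyhedron attains its minimum there. A nonempty polyhedron containing no line is the sum of the convex hull of its vertices and its recession cone.

**Proposition 4.1.** *Let $X$, $\Lambda$ and $h$ be given by* (1), *with $D\ne\emptyset$. Suppose that $f$ is concave on $X$ and that $\alpha(t_0)>-\infty$ for some $t_0\ge0$. Then the conclusion of Theorem 3.2 holds.*

*Proof.* By the first fact, each $h(\cdot,x)$ attains its minimum over $\Lambda$. As before, the sets $C_t$ are convex, increase with $t$ and cover $X$. Choose $T\ge t_0$ with $\operatorname{conv}V(X)\subset C_T$.

Since $X$ lies in the nonnegative orthant, each $x\in X$ has the form $y+r$, where $y\in\operatorname{conv}V(X)$ and $r$ is in the recession cone of $X$. For $\lambda\in\Lambda$, the function $s\mapsto L_T(\lambda,y+sr)$ is concave on $[0,+\infty)$ and bounded below by $\alpha(t_0)$, so it is nondecreasing. Thus $L_T(\lambda,x)\ge L_T(\lambda,y)\ge\alpha_*$. This gives (4), and the conclusion follows from (3) and (4). ∎

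### 4.2. An Example

The example in [9, Section 4.3] has
$$f=-2u_1+u_2+\tfrac12v_1,\qquad d=(-4,1,5),$$
the leader constraint $u_1+u_2\le2$, and the follower constraints
$$-2u_1+v_1-v_2\le-\tfrac52,\qquad u_1-3u_2+v_2-v_3\le2 .$$
Here $X$ is unbounded in the direction of $v_3$. We show that $t^*=\frac18$.

Let $s:=2u_1-v_1+v_2-\frac52\ge0$ be the slack in the first follower constraint. Every $\lambda\in\Lambda$ has $\lambda_1\ge4$, so $h\ge4s$ by (2). Hence, on $\Lambda\times X$,
$$L_{1/8}\ge f+\tfrac12s=-u_1+u_2+\tfrac12v_2-\tfrac54\ge-\tfrac{13}4 .$$
At $\lambda=(4,3)$, $u=(2,0)$, $v=(\frac32,0,0)$ we have $h=0$ and $f=-\frac{13}4$. So $\alpha_*=-\frac{13}4$ and $C_{1/8}=X$, which gives $t^*\le\frac18$. With the same $\lambda$ and $u$ but $v=0$, we have $h=6$ and $L_{1/8}=-\frac{13}4$. Thus $S(\frac18)$ contains an infeasible point, and $t^*=\frac18$. In particular, the value $t=5$ used in [9] is an exact penalty parameter.

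## References

1. M. Campêlo, S. Dantas, and S. Scheimberg, A note on a penalty function approach for solving bilevel linear programs, *J. Glob. Optim.* **16** (2000) 245–255.
2. M. V. Dolgopolik, A unifying theory of exactness of linear penalty functions, *Optimization* **65** (2016) 1167–1202; arXiv:1802.00404.
3. A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, John Wiley & Sons, New York, 1968.
4. H. A. Le Thi, T. Pham Dinh, and L. D. Muu, Exact penalty in d.c. programming, *Vietnam J. Math.* **27** (1999) 169–178.
5. H. A. Le Thi, T. Pham Dinh, and H. V. Ngai, Exact penalty and error bounds in DC programming, *J. Glob. Optim.* **52** (2012) 509–535.
6. O. L. Mangasarian and J.-S. Pang, Exact penalty functions for mathematical programs with linear complementarity constraints, *Optimization* **42** (1997) 1–8.
7. P. Marcotte and D. L. Zhu, Exact and inexact penalty methods for the generalized bilevel programming problem, *Math. Program.* **74** (1996) 141–157.
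8. Y.-S. Niu and Y. You, A difference-of-convex cutting plane algorithm for mixed-binary linear program, arXiv:2103.00717 (2021).
9. N. V. Quy and L. D. Muu, On penalty function method for a class of nonconvex constrained optimization problems, *Vietnam J. Math.* **29** (2001) 235–256.
10. M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, *Operations Research* **17** (1969) 680–684.
11. D. J. White and G. Anandalingam, A penalty function approach for solving bi-level linear programs, *J. Glob. Optim.* **3** (1993) 397–419.
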